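# Estimating an Eigenpair of an Arbitrary Matrix by Rayleigh Quotient Iteration with a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Rayleigh quotient iteration with a random start approximates some eigenvalue of every complex $n\times n$ matrix $A$. Arithmetic is exact, and starting vectors are uniformly distributed over the complex unit sphere. The error after $k$ steps is the relative backward error of the best shift computed so far.

For the usual one-sided iteration the answer is negative. We construct a $4\times4$ matrix with a cycle that attracts an open set of complex starting vectors. We also construct open sets of complex $8\times 8$ matrices on which the iteration fails with probability arbitrarily close to one.

For Ostrowski's two-sided iteration with independent starting vectors the answer is positive. The bounds do not depend on the eigenvalues, their conditioning, or the Jordan structure. With probability at least $1-\delta$, the error is at most $\varepsilon$ after
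$$O\left(\min\left\{\,n\ln(2n/\varepsilon),\ \varepsilon^{-2}\ln^2(2/\varepsilon)\right\}+\ln(1/\delta)\right)$$
steps. In particular, for fixed $p<\infty$ the randomized error in the $\mathcal L_p$ sense is $O(\ln k/\sqrt k)$, uniformly over all matrices of all sizes. One more linear solve per step yields a unit vector with residual at most $\varepsilon\|A\|$ after an expected $O(n\ln(2n/\varepsilon))$ steps.

**Key words.** eigenvectors, Rayleigh quotient iteration, nonnormal matrices, random start, randomized error.

## 1 Introduction

A random start protects an iterative eigenvalue method against unlucky starting vectors. One would like it to protect also against unlucky matrices, that is, to give *distribution-free* bounds, which hold whatever the spectrum is.

Kuczyński and Woźniakowski [13] found such bounds for the largest eigenvalue of a positive definite matrix. Del Corso [8] showed that the power method has none for the angle to the corresponding eigenspace, and determined how its $\mathcal L_p$ error depends on the spectrum; see also [9].

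Here we pose the question for arbitrary complex matrices, and we accept any eigenvalue. The classical method for this task is Rayleigh quotient iteration, an inverse power method whose shift is updated at every step. It has a one-sided form, which underlies the QR algorithm with Rayleigh shifts, and a two-sided form due to Ostrowski [14]. Since eigenvalues and eigenvectors may be arbitrarily ill conditioned, we measure the backward error.

We show that the two forms behave in opposite ways. A complex random start does not make the one-sided iteration reliable: it can cycle forever with probability close to one, and small perturbations of the matrix do not help (Theorems 3.2 and 3.3).

The two-sided iteration instead produces a good shift for every matrix, defective ones included (Theorem 4.1). The number of steps has two bounds. One is nearly linear in $n$ and logarithmic in the accuracy. The other is polynomial in the accuracy and independent of $n$. The one-sided iteration has no bound of the second kind even on Hermitian matrices. Our positive results concern the best shift, and we do not claim that the whole sequence of shifts converges.

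We now review earlier work. The global behavior of the one-sided iteration on symmetric and normal matrices was described by Parlett and Kahan [16] and Parlett [15]. Batterson and Smillie [5] proved that the bad starts form a null set in the symmetric case. In [6] they found open sets of real nonsymmetric matrices for which an open set of *real* starts fails. This does not decide the complex case. Real vectors form a null set in the complex sphere, and a real attractor may repel in the imaginary directions. The complex dynamics was explored experimentally in [20]. Attracting cycles have also been found for the Weierstrass and Ehrlich–Aberth root finders [19, 11].

For the two-sided iteration, local cubic convergence is classical [14, 15]. We know of no earlier bound on its number of steps that holds uniformly over all matrices.

Other methods for the nonsymmetric problem do have complexity guarantees. They use path following with an average case analysis [1], a random or deterministic regularization of the matrix [3, 7], or specially designed shifts that depend on a bound for the eigenvector condition number [4]. We do not improve the best operation counts. Our guarantee is for a classical iteration, with its usual shifts, on the unperturbed matrix.

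The upper bounds rest on a comparison between two systems of random equations. The shifts are the unique solution of the first system. The second has at most $3^k$ solutions, but its real Jacobian carries an extra factor $9^k$. Both involve only $2k$ Gaussian linear forms at each point, which is why $n$ disappears. Counting zeros by the Kac–Rice formula is standard [2, 10]. The general idea of deducing convergence for almost all starts from growth of volume appears in Rantzer [18]. One of our covering arguments uses multipole expansions, as in [12].

Section 2 defines the problem. Section 3 constructs worst case matrices for the one-sided iteration. Section 4 gives upper and lower bounds for the two-sided iteration. Section 5 treats the asymptotic behavior and the computation of an eigenvector, and Section 6 concludes.

## 2 Definition of the Problem

Let $A\ne0$ be a complex $n\times n$ matrix with spectrum $\Lambda$, and let $d\le n$ be the degree of its minimal polynomial. We use the Euclidean norm and the induced matrix norm. We write $A-z$ for $A-zI$ and $\operatorname{cond}(G)=\|G\|\,\|G^{-1}\|$. The algebra of polynomials in $A$ is denoted by $\mathbb C[A]$. It has dimension $d$, and it contains the inverses of its invertible elements.

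The *two-sided iteration* starts from $\mathbf x_0=\mathbf x$, $\mathbf y_0=\mathbf y$ and computes
$$\rho_j=\frac{\mathbf y_j^*A\mathbf x_j}{\mathbf y_j^*\mathbf x_j},\qquad \mathbf x_{j+1}=(A-\rho_j)^{-1}\mathbf x_j,\qquad \mathbf y_{j+1}^*=\mathbf y_j^*(A-\rho_j)^{-1}. \tag{1}$$
The *one-sided iteration* computes
$$\rho_j=\frac{\mathbf x_j^*A\mathbf x_j}{\mathbf x_j^*\mathbf x_j},\qquad \mathbf x_{j+1}=(A-\rho_j)^{-1}\mathbf x_j. \tag{2}$$
Both stop if $\rho_j\in\Lambda$. The vectors $\mathbf x$ and $\mathbf y$ are independent and uniform over the unit sphere of $\mathbb C^n$. Scaling a vector does not affect the shifts. We therefore omit normalizations, and we may take $\mathbf x$ to be a standard complex Gaussian vector.

Let $\sigma(z)$ be the smallest singular value of $A-z$. It is the norm of the smallest perturbation of $A$ that makes $z$ an eigenvalue, and it is a 1-Lipschitz function of $z$. The *error* after $k$ steps and the *randomized error in the $\mathcal L_p$ sense*, $1\le p<\infty$, are
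$$e_k=\min\Big\{1,\ \min_{0\le j<k}\frac{\sigma(\rho_j)}{\|A\|}\Big\},\qquad e_k^{\rm ran}(A,p)=\big(\mathbb E\,e_k^p\big)^{1/p}.$$
The cap at one is harmless, since the trivial guess $z=0$ has relative backward error at most one.

Put $q_j(z)=\prod_{i<j}(z-\rho_i)$. For a rational function $f$ without poles in $\Lambda$, put $\ell(f)=\mathbf y^*f(A)\mathbf x$. Then (1) gives
$$\mathbf y_j^*\mathbf x_j=\ell(1/q_j^2),\qquad \ell\big((z-\rho_j)/q_j^2\big)=0. \tag{3}$$

**Lemma 2.1** *For every fixed $\mathbf y\neq0$, the probability that a denominator $\mathbf y_j^*\mathbf x_j$ in (1) vanishes is zero.*

Proof. The vectors $\mathbf v_j=q_j(A)^{-2}\mathbf x$ are the iterates of the holomorphic map $\mathbf v\mapsto(A-\rho)^{-2}\mathbf v$, where $\rho=\mathbf y^*A\mathbf v/\mathbf y^*\mathbf v$. Its derivative is
$$(A-\rho)^{-2}\Big(I+2\,\frac{(A-\rho)^{-1}\mathbf v\,\mathbf y^*(A-\rho)}{\mathbf y^*\mathbf v}\Big),$$
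with determinant $3\det(A-\rho)^{-2}\ne0$. Hence all iterated preimages of the hyperplane $\mathbf y^*\mathbf v=0$ are null sets. □

We use two standard results.

*The Kac–Rice formula* [2, Theorem 6.2]. Let $D\subset\mathbb C^k$ be open and let $\xi$ be a standard complex Gaussian vector. Let $F(\rho)=L(\rho)\xi\in\mathbb C^k$, where the matrix $L(\rho)$ is holomorphic and has rank $k$ throughout $D$. By Sard's theorem, almost surely every zero of $F$ is nondegenerate, that is, $\det F'\ne0$ there. The expected number of zeros in $D$ is
$$\int_D\frac{\mathbb E\big[\,|\det F'(\rho)|^2\ \big|\ F(\rho)=0\big]}{\pi^k\det\operatorname{Cov}F(\rho)}\,d\rho. \tag{4}$$

*The Riesz decomposition* [17, Section 3.7]. A subharmonic function $u\not\equiv-\infty$ on $\mathbb C$ has a nonnegative Riesz measure $\nu=\Delta u/(2\pi)$. On every bounded open set $W$, it is the sum of $\int_W\ln|z-w|\,\nu(dw)$ and a harmonic function. If $u(z)=a\ln|z|+O(1)$ at infinity, then $\nu(\mathbb C)=a$.

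## 3 Worst Case Matrices

This section concerns the one-sided iteration (2). We first observe that it has no bound independent of $n$.

**Proposition 3.1** *For every $k$ and $p$, the supremum of $e_k^{\rm ran}(A,p)$ for iteration (2), over Hermitian matrices of all sizes, equals one.*

Proof. Let $A=\operatorname{diag}(I_m,-I_m)$. Direct computation gives $\rho_{j+1}=(3\rho_j+\rho_j^3)/(1+3\rho_j^2)$ and $\sigma(\rho_j)=1-|\rho_j|$. As $m\to\infty$ we have $\rho_0\to0$ in probability, and so $e_k\to1$ in probability. □

For nonnormal matrices the error need not tend to zero even when the matrix is fixed. We regard (2) as a map of complex projective space. It is smooth wherever the shift is not an eigenvalue.

We call a cycle *attracting* if none of its shifts is an eigenvalue and the real derivative of the return map has spectral radius less than one. Its *basin* is the open set of starts whose orbits never stop and converge to the cycle. On the basin we have $\lim_k e_k>0$. An attracting cycle persists under small complex perturbations of the matrix, and any given compact subset of its basin remains in the basin.

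**Theorem 3.2** *There is a real $4\times4$ matrix $B$ for which iteration (2), acting on complex vectors, has an attracting cycle of period four.*

Proof. We prescribe the cycle first and choose the inner product afterwards.

*Construction.* Let $\mathbf v_0,\dots,\mathbf v_3$ be a basis of $\mathbb R^4$, extended by $\mathbf v_{j+4}=-\mathbf v_j$. Let $g>2$, and let $h>0$ be small. Define three sequences of period four, listed for $j=0,1,2,3$:
$$(r_j)=(-2,5,10,-13),\qquad (g_j)=(g,1,g,1),\qquad (c_j)=(2,0,-2,0).$$
Note that $\sum_{j=0}^3 r_j=0$. Put $\theta_j=hr_j$ and define $B$ by
$$(B-\theta_j)\mathbf v_{j+1}=\mathbf v_j. \tag{5}$$
Then $\prod_{j=0}^3(B-\theta_j)=-I$, so no $\theta_j$ is an eigenvalue. Every $\mathbf v_j$ is a cyclic vector of $B$.

Define a Hermitian form, conjugate linear in its first argument, by
$$\langle\mathbf v_j,\mathbf v_j\rangle=g_j,\qquad \langle\mathbf v_j,\mathbf v_{j+2}\rangle=c_j,\qquad \langle\mathbf v_j,\mathbf v_{j-1}\rangle=(\theta_j-\theta_{j-1})g_j. \tag{6}$$
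It is positive definite for small $h$. In a real orthonormal basis it becomes the Euclidean inner product, and $B$ becomes a real matrix.

By (5) and (6), the vector
$$(B-\theta_j)\mathbf v_j=\mathbf v_{j-1}-(\theta_j-\theta_{j-1})\mathbf v_j \tag{7}$$
is orthogonal to $\mathbf v_j$. So the Rayleigh quotient of $\mathbf v_j$ is $\theta_j$, and (2) maps $\mathbf v_j$ to $\mathbf v_{j+1}$. This is the cycle.

*Linearization.* A perturbation $\xi$ of $\mathbf v_j$ changes the shift, to first order, by
$$\big(\langle\mathbf v_j,(B-\theta_j)\xi\rangle+\langle\xi,(B-\theta_j)\mathbf v_j\rangle\big)/g_j.$$
All data are real, so real and imaginary perturbations evolve separately. Write them as $X\mathbf v_j$ and $iX\mathbf v_j$, where $X$ is a real polynomial in $B$. Put $\tau=1$ in the first case and $\tau=-1$ in the second. The derivative of step $j$ is
$$X\mapsto X+a_j(B-\theta_j)^{-1},\qquad g_ja_j=\langle\mathbf v_j,(B-\theta_j)X\mathbf v_j\rangle+\tau\langle X\mathbf v_j,(B-\theta_j)\mathbf v_j\rangle. \tag{8}$$
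Multiples of $I$ represent the zero tangent vector of projective space. Modulo these, we use coordinates $(s,u,w)$ given by
$$X=sB^{-1}+(u/h)B^{-2}+wB^{-3}.$$

For fixed $g$ and $h\to0$, equation (5) gives $B^{-m}\mathbf v_j=\mathbf v_{j+m}+O(h)$ for $m=1,2,3$. More precisely,
$$B^{-2}\mathbf v_j=\mathbf v_{j+2}-(\theta_j+\theta_{j+1})\mathbf v_{j+3}+O(h^2),$$
$$(B-\theta_j)B^{-2}\mathbf v_j=\mathbf v_{j+1}-2\theta_j\mathbf v_{j+2}+O(h^2).$$
We substitute these expansions and (7) into (8). Using (6) and $\sum r_j=0$, we obtain
$$a_j=(\mu_j-1)s+f_j+O(h),\qquad f_j=\beta_ju+\gamma_jw,$$
where
$$\begin{aligned}
\mu_j&=2+\tau c_{j-1}/g_j,\\
g_j\beta_j&=(r_{j+1}-r_j)g_{j+1}-2r_jc_j-\tau\big(2r_{j-1}g_{j-1}+(r_j-r_{j-1})c_j\big),\\
g_j\gamma_j&=c_j-\tau g_{j-1}.
\end{aligned} \tag{9}$$
Here and below the remainders are linear in $(s,u,w)$. Since $(B-\theta_j)^{-1}=B^{-1}+\theta_jB^{-2}+\theta_j^2B^{-3}+O(h^3)$, step $j$ becomes
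$$s'=\mu_js+f_j+O(h),\qquad (u',w')=(u,w)+h^2(r_j,r_j^2)(s'-s)+O(h^3). \tag{10}$$

*Reduction to two variables.* The multipliers $(\mu_j)$ are $(2,4,2,0)$ for $\tau=1$ and $(2,0,2,4)$ for $\tau=-1$. In both cases their product is zero. For fixed $(u,w)$, the recurrence $s_{j+1}=\mu_js_j+f_j$ therefore has a unique solution of period four, and every solution agrees with it after four steps. Using this periodic solution, define the $2\times2$ matrix $K_\tau$ by
$$K_\tau\binom uw=\sum_{j=0}^3\binom{r_j}{r_j^2}(s_{j+1}-s_j).$$
Let $\tilde s=s-s_0(u,w)$. By (10), the derivative of the return map in the variables $\tilde s$ and $(u,w)$ has the block form
$$\begin{pmatrix}O(h)&O(h)\\ O(h^2)&I+h^2K_\tau+O(h^3)\end{pmatrix}. \tag{11}$$

Suppose that both eigenvalues of $K_\tau$ have negative real part. In a suitable norm we then have $|I+h^2K_\tau|\le1-ch^2$ for some $c>0$ and all small $h$. It follows that (11) is a strict contraction for the norm $h^{3/2}|\tilde s|+|(u,w)|$ when $h$ is small. So it suffices to show that, for large $g$, both $K_1$ and $K_{-1}$ have negative trace and positive determinant.

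*The two matrices.* By (9), $f_0$ and $f_2$ are $O(1/g)$, while
$$f_1/g=(5+4\tau)u-\tau w,\qquad f_3/g=(11-20\tau)u-\tau w.$$
Let $\hat s_j=\lim_{g\to\infty}s_j/g$. Then $\hat s_1=2\hat s_0$ and $\hat s_3=2\hat s_2$, so that
$$\lim_{g\to\infty}\frac1gK_\tau\binom uw=\binom{-25}{123}\hat s_0+\binom{41}{-213}\hat s_2.$$
For $\tau=1$ we have $\hat s_0=f_3/g=-9u-w$ and $\hat s_2=8\hat s_0+f_1/g=-63u-9w$.

For $\tau=-1$ we have $\hat s_2=f_1/g=u+w$ and $\hat s_0=8\hat s_2+f_3/g=39u+9w$. Hence
$$\frac{K_1}{g}\to\begin{pmatrix}-2358&-344\\12312&1794\end{pmatrix},\qquad \frac{K_{-1}}{g}\to\begin{pmatrix}-934&-184\\4584&894\end{pmatrix}.$$
The traces are $-564$ and $-40$, and the determinants are $5076$ and $8460$. We choose first $g$ large and then $h$ small. □

The theorem also applies to the complex QR algorithm with Rayleigh shifts. For a Hessenberg matrix $H$, the last columns of the accumulated unitary factors are the iterates (2) for $H^*$. The moduli of the subdiagonal entries are positive continuous functions of this column, as long as it is a cyclic vector of $H^*$. So there is an open set of complex $4\times4$ Hessenberg matrices on which all subdiagonal entries stay bounded away from zero.

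The basin in Theorem 3.2 may be small. We now steer nearly every start into a copy of it.

**Theorem 3.3** *For every $\eta>0$ there is an open set of complex $8\times8$ matrices, containing a real matrix, on which iteration (2) converges to an attracting cycle of period four with probability greater than $1-\eta$.*

Proof. Let $\mathbf e\in\mathbb R^4$ be a unit vector, let $R>0$, and put
$$A_0=\begin{pmatrix}I&R\,\mathbf e\mathbf e^T\\0&-I\end{pmatrix}.$$
Then $A_0^2=I$, and $\Pi_\pm=(I\pm A_0)/2$ are the spectral projectors onto the four-dimensional eigenspaces $E_\pm$. For almost every $\mathbf x$, the angles between $\Pi_\pm\mathbf x$ and the lines spanned by $\mathbf z_+=(\mathbf e,0)$ and $\mathbf z_-=(-R\mathbf e/2,\mathbf e)$ tend to zero as $R\to\infty$.

Transport $B$ to an operator $B_\pm$ on $E_\pm$ by a real isometry that takes the line of $\mathbf v_0$ to that of $\mathbf z_\pm$. Fix $R$ so large that, with probability greater than $1-\eta$, both $\Pi_\pm\mathbf x$ lie in the basins of the cycles of $B_\pm$. Call such $\mathbf x$ *good*, and set
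$$A_\delta=A_0+\delta(B_+\Pi_++B_-\Pi_-).$$
The two cycles are cycles of (2) for $A_\delta$. The derivative of each return map is block triangular, and its block transversal to $E_\pm$ is $O(\delta^4)$. Thus both cycles are attracting for small $\delta>0$.

We find a sequence $\delta_m\to0$ such that almost every good $\mathbf x$ lies in one of the two basins for all large $m$. Fatou's lemma and the persistence of compact subsets of basins then prove the theorem.

*The iteration for $A_0$.* Let $\mathbf p_\pm$ be unit multiples of $\Pi_\pm\mathbf x$ with $\gamma=\mathbf p_+^*\mathbf p_-\in(0,1)$. They exist almost surely. The iterates are multiples of $\mathbf p_++t_j\mathbf p_-$, and (2) gives
$$t_{j+1}=-t_j^2\,\frac{\gamma+\bar t_j}{1+\gamma\bar t_j}.$$
Given the two lines, $t_0$ has a density. So $|t_0|\ne1$ almost surely, and by symmetry we may assume $|t_0|<1$. Then $|t_{j+1}|\le|t_j|^2$.

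The map above is real analytic in the unit disc, and its Jacobian is not identically zero. Hence almost surely no $t_j$ vanishes. Since $|t_{j+1}|/|t_j|^2\to\gamma$, the limit
$$\Gamma=\lim_{j\to\infty}2^{-j}\ln(1/|t_j|)$$
exists in $(0,\infty)$. Choose $\vartheta>0$ such that $\log_2(\Gamma/\vartheta)$ is almost surely not an integer, and let $\delta=\delta_m=\exp(-2^m\vartheta)$.

Fix a good $\mathbf x$ outside the null sets above. Constants may now depend on $\mathbf x$. There are an integer $i$, a number $c>0$ and a compact neighborhood $J\subset(0,\infty)$ of $\Gamma$ such that
$$2^{i-1}\Gamma'\le(1-c)\vartheta,\qquad 2^i\Gamma'\ge(1+c)\vartheta\qquad\text{for all }\Gamma'\in J. \tag{12}$$

*The iteration for $A_\delta$.* Write the iterate as $\mathbf x_j^++\mathbf x_j^-$ with $\mathbf x_j^\pm\in E_\pm$, and let $T_j=\|\mathbf x_j^-\|/\|\mathbf x_j^+\|$. Let $\rho_B$ denote the Rayleigh quotient of $B_+$. For small $T_j$,
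$$\rho_j-1=\delta\rho_B(\mathbf x_j^+)-2\,\frac{(\mathbf x_j^+)^*\mathbf x_j^-}{\|\mathbf x_j^+\|^2}+O(T_j^2+\delta T_j). \tag{13}$$
Suppose that $T_j$ and $\delta/T_j$ are small, and that the lines of $\mathbf x_j^\pm$ are close to those of $\mathbf p_\pm$. Then $\gamma T_j\le|\rho_j-1|\le3T_j$. Consequently one step moves these lines by $O(\delta/T_j)$, and $(\gamma/3)T_j^2\le T_{j+1}\le2T_j^2$. The quantity $\Gamma_j=2^{-j}\ln(1/T_j)$ therefore changes by $O(2^{-j})$.

Fix a large $j_0$. As $m\to\infty$, the first $j_0$ steps converge to those for $A_0$. By (12), if $\Gamma_j\in J$ and $j<m+i$, then $T_j\ge\delta^{1-c}$. For large $m$, induction now shows that $\Gamma_j\in J$ for $j_0\le j\le m+i$. It also shows that the two lines move in total by $O(m\delta^c)=o(1)$. By (12) again, $T_{m+i}\le\delta^{1+c}$.

From step $m+i$ on, (13) gives
$$(\rho_j-1)/\delta=\rho_B(\mathbf x_j^+)+O(T_j/\delta),\qquad T_{j+1}=O(\delta T_j).$$
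So $\mathbf x_j^+$ follows iteration (2) for $B_+$, with errors in the shifts that are uniformly $O(\delta^c)$ and tend to zero with $j$. It starts within $o(1)$ of $\mathbf p_+$, which lies in the basin of an attracting cycle. For large $m$ it therefore converges to that cycle, while $T_j\to0$. □

## 4 Non Asymptotic Behavior

From now on we consider the two-sided iteration (1). The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

### 4.1 Upper Bounds

**Theorem 4.1** *Let $A$ be any nonzero complex square matrix, and let $d$ be the degree of its minimal polynomial. For every $k\ge1$ and $0<\varepsilon<1$, iteration (1) satisfies*
$$\mathbb P(e_k>\varepsilon)\le3^{-k}\,\min\left\{\exp\Big(\frac{C\ln^2(2k)}{\varepsilon^2}\Big),\ \Big(\frac{Ck}{\varepsilon}\Big)^{8d}\right\}. \tag{14}$$
*The bound also holds if $\mathbf y\ne0$ is fixed and only $\mathbf x$ is random.*

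In the proof we fix $\mathbf y$ and scale $A$ so that $\|A\|=1$. We first show that $q_k(A)$ is unlikely to be close to a multiple of any given matrix. We then show that few such matrices are needed to approximate $q_k(A)$ when all shifts are poor.

**Lemma 4.2** *Let $Q$ be a polynomial with $Q(A)$ invertible, and let $K>1$. The probability that $\rho_0,\dots,\rho_{k-1}$ are defined, lie outside $\Lambda$, and satisfy $\operatorname{cond}(q_k(A)^{-1}Q(A))<K$ is at most $K^{4k}3^{-k}$.*

Proof. We treat $\rho=(\rho_0,\dots,\rho_{k-1})$ as a variable and define $q_j$ from it as before. The stated conditions define an open set $S\subset(\mathbb C\setminus\Lambda)^k$. It suffices to bound the probability that the shift sequence lies in $D$, for each open set $D$ with compact closure in $S$. Assume first that
$$\mathbf y^*f(A)\ne0\quad\text{for every nonzero polynomial $f$ of degree at most }2k+1. \tag{15}$$

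*Two systems.* Let $p_j(z)=\prod_{j<i<k}(z-\rho_i)$, so that $q_k=q_j\,(z-\rho_j)\,p_j$. For $0\le j<k$ define
$$F_j=\ell\Big(\frac{(z-\rho_j)^3p_j^2}{q_k^2}\Big)=\ell\Big(\frac{z-\rho_j}{q_j^2}\Big),\qquad Z_j=\ell\Big(\frac{(z-\rho_j)^2p_j^2}{q_k^2}\Big)=\ell\Big(\frac1{q_j^2}\Big),$$
$$\tilde F_j=\ell\Big(\frac{(z-\rho_j)^3p_j^2}{Q^2}\Big),\qquad \tilde Z_j=\ell\Big(\frac{(z-\rho_j)^2p_j^2}{Q^2}\Big).$$
These are linear in $\mathbf x$ and holomorphic in $\rho$. The polynomials $(z-\rho_j)^3p_j^2$ have distinct degrees, all at most $2k+1$. By (15), formula (4) therefore applies to both $F$ and $\tilde F$.

The function $F_j$ depends only on $\rho_0,\dots,\rho_j$, and $\partial F_j/\partial\rho_j=-Z_j$. By (3), a point of $D$ is a nondegenerate zero of $F$ exactly when it is the shift sequence of (1). Hence
$$\mathbb P(\text{the shift sequence lies in }D)=\int_D\frac{\mathbb E\big[\prod_j|Z_j|^2\ \big|\ F=0\big]}{\pi^k\det\operatorname{Cov}F}\,d\rho. \tag{16}$$

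The function $\tilde F_j$ depends only on $\rho_j,\dots,\rho_{k-1}$. It is a polynomial of degree at most three in $\rho_j$, and $\partial\tilde F_j/\partial\rho_j=-3\tilde Z_j$. Solving for $\rho_{k-1},\rho_{k-2},\dots,\rho_0$ in turn, we see that $\tilde F$ has at most $3^k$ nondegenerate zeros. Hence
$$9^k\int_D\frac{\mathbb E\big[\prod_j|\tilde Z_j|^2\ \big|\ \tilde F=0\big]}{\pi^k\det\operatorname{Cov}\tilde F}\,d\rho\le3^k. \tag{17}$$

*Comparison of the integrands.* Fix $\rho\in D$, and put $G=q_k(A)^{-1}Q(A)$, $a=\|G^{-1}\|^{-4}$ and $b=\|G\|^4$. For every polynomial $f$,
$$\mathbb E\,|\ell(f/q_k^2)|^2=\|\mathbf y^*f(A)Q(A)^{-2}G^2\|^2.$$
This lies between $a$ and $b$ times $\mathbb E|\ell(f/Q^2)|^2$. Thus, in the positive semidefinite order,
$$a\operatorname{Cov}(\tilde F,\tilde Z)\preceq\operatorname{Cov}(F,Z)\preceq b\operatorname{Cov}(\tilde F,\tilde Z).$$
In particular $\det\operatorname{Cov}F\ge a^k\det\operatorname{Cov}\tilde F$.

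The conditional variance of a linear form in $Z$, given $F$, is the smallest variance obtained by subtracting from it a linear form in $F$. Therefore $\operatorname{Cov}(Z\mid F)\preceq b\operatorname{Cov}(\tilde Z\mid\tilde F)$.

For a centered circularly symmetric Gaussian vector $V$, the moment $\mathbb E\prod_j|V_j|^2$ increases with the covariance. Indeed, a larger covariance is obtained by adding an independent vector $W$ of the same kind. Then $\mathbb E[\prod_j(V_j+W_j)\mid V]=\prod_jV_j$, and Jensen's inequality applies.

The integrand in (16) is thus at most $(b/a)^k\le K^{4k}$ times the integrand in (17). This proves the lemma under (15).

*Removal of (15).* Fix $\lambda\in\Lambda$ and distinct points $\lambda_1',\dots,\lambda'_{2k+2}$ near $\lambda$. Replace $A$ by $A\oplus\operatorname{diag}(\lambda_i')$ and $\mathbf y$ by $(\mathbf y,t,\dots,t)$ with $t>0$. Extend $\mathbf x$ by independent standard Gaussian entries. Now (15) holds.

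The number $|Q(\lambda)/q_k(\lambda)|$ lies between the extreme singular values of $G$. By compactness, if the $\lambda_i'$ are close enough to $\lambda$, then $D$ is contained in the set $S$ of the enlarged matrix. So the bound holds for the enlarged problem, for every $t>0$.

If the original shift sequence lies in $D$, then by continuity so does the new one for all small $t$. Fatou's lemma completes the proof. □

Let $\Omega_\varepsilon=\{z\in\mathbb C:\sigma(z)>\varepsilon\}$. In $\Omega_\varepsilon\cap\{|z|\le2\}$ choose a maximal set of points $z_1,\dots,z_M$ at mutual distances at least $\varepsilon/2$. Comparing areas gives $M\le81/\varepsilon^2$. The open sets
$$U_0=\{|z|>2\},\qquad U_i=\{|z-z_i|<\varepsilon/2\},\quad 1\le i\le M,$$
cover $\Omega_\varepsilon$. Put $L_0=I$ and $T_0=A$. For $i\ge1$, put $L_i=A-z_i$ and $T_i=\varepsilon L_i^{-1}$. Then $\|T_i\|\le1$, and for every $z\in U_i$,
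$$A-z\ \propto\ L_i(I-\zeta T_i)=L_i\exp\Big(-\sum_{m\ge1}\frac{\zeta^mT_i^m}{m}\Big),\qquad|\zeta|<\tfrac12. \tag{18}$$
Here $\propto$ means equality up to a nonzero scalar. We have $\zeta=1/z$ for $i=0$, and $\zeta=(z-z_i)/\varepsilon$ otherwise. The exponent belongs to $\mathbb C[A]$ and has norm at most $\ln2$.

For the second bound in (14) we also need to know that a pseudospectrum has few deep holes.

**Lemma 4.3** *Let $0<\varepsilon<1$ and $\varepsilon'=\varepsilon^2/16$. At most $d$ connected components of $\Omega_{\varepsilon'}$ meet $\Omega_\varepsilon$.*

Proof. Let $\chi$ be the minimal polynomial of $A$. Then $\chi(z)(A-z)^{-1}$ is a matrix polynomial of degree $d-1$. The logarithm of its norm is subharmonic, with a Riesz measure $\nu$ of total mass $d-1$. Away from $\Lambda$, this is also the Riesz measure of $-\ln\sigma$.

Exactly one component of $\Omega_{\varepsilon'}$ is unbounded, and it contains $\{|z|>2\}$. Let $W$ be a bounded component that contains a point $z_*\in\Omega_\varepsilon$. It suffices to prove $\nu(W)\ge1$. The function
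$$\phi(z)=-\ln\sigma(z)+\int_W\ln\frac4{|z-w|}\,\nu(dw)$$
is harmonic in $W$. The integral is nonnegative there, since $W$ has diameter at most four. Moreover $\sigma=\varepsilon'$ on $\partial W$. By the minimum principle, $\phi\ge\ln(1/\varepsilon')$ in $W$.

On the disc $|z-z_*|\le\varepsilon/2$ we have $\sigma>\varepsilon/2$, so this disc lies in $W$. For every $w$, the mean of $\ln|z-w|$ over its boundary is at least $\ln(\varepsilon/2)$. Averaging $\phi$ over this circle gives
$$\ln(16/\varepsilon^2)\le\ln(2/\varepsilon)+\nu(W)\ln(8/\varepsilon),$$
that is, $\nu(W)\ge1$. □

**Proof of Theorem 4.1.** Call a finite family $\mathcal Q$ of invertible elements of $\mathbb C[A]$ *sufficient* if it has the following property. For all $\rho_0,\dots,\rho_{k-1}\in\Omega_\varepsilon$, there are $Q(A)\in\mathcal Q$ and $H\in\mathbb C[A]$ with
$$q_k(A)\propto Q(A)\exp(H),\qquad\|H\|\le\frac1{16k}.$$
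In this case $\operatorname{cond}(q_k(A)^{-1}Q(A))<\exp(1/(4k))$. By Lemma 2.1, on the event $e_k>\varepsilon$ the $k$ shifts are almost surely defined and lie in $\Omega_\varepsilon$. Lemma 4.2 therefore gives
$$\mathbb P(e_k>\varepsilon)\le\exp(1)\,3^{-k}\,|\mathcal Q|. \tag{19}$$
We construct two sufficient families.

*First family.* Assign each shift to a set $U_i$ that contains it. Let $k_i$ be the number of shifts assigned to $U_i$, and let $S_{i,m}$ be the sum of $\zeta^m$ over these shifts. By (18),
$$q_k(A)\propto\prod_{i=0}^ML_i^{k_i}\cdot\exp\Big(-\sum_{i=0}^M\sum_{m\ge1}\frac{S_{i,m}T_i^m}m\Big).$$
Drop the terms with $m>m_0=\lceil\log_2(32k^2)\rceil$. This changes the exponent by at most $k2^{-m_0}\le1/(32k)$.

Round every remaining $S_{i,m}$ to the nearest point of a square grid through zero with mesh $1/(32k^2m_0)$. At most $k$ of the $k_i$ are nonzero, so this changes the exponent by at most another $1/(32k)$. The matrices obtained in this way form a sufficient family. Since $|S_{i,m}|\le k$, its size is at most
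$$(k+1)^{M+1}(Ck^3m_0)^{2m_0(M+1)}\le\exp\big(C\varepsilon^{-2}\ln^2(2k)\big).$$

*Second family.* We use the cover $(U_i)$ with $\varepsilon'=\varepsilon^2/16$ in place of $\varepsilon$. It has at most $C\varepsilon^{-4}$ members. Two points $z,z'$ in the same component of $\Omega_{\varepsilon'}$ are joined by a chain of distinct members in which consecutive ones intersect. Applying (18) twice in each member gives
$$A-z\propto(A-z')\exp(H),\qquad H\in\mathbb C[A],\quad\|H\|\le C\varepsilon^{-4}.$$
Choose one point $w_i$ in each component that meets $\Omega_\varepsilon$. By Lemma 4.3 there are at most $d$ such points. Thus
$$q_k(A)\propto\prod_i(A-w_i)^{k_i}\cdot\exp(H),\qquad\sum_ik_i=k,\quad\|H\|\le Ck\varepsilon^{-4}.$$
There are at most $(k+1)^d$ choices of $(k_i)$. The space $\mathbb C[A]$ has real dimension $2d$, so the ball that contains $H$ has a $1/(16k)$-net of size at most $(Ck^2\varepsilon^{-4})^{2d}$. Since $\mathbb C[A]$ is commutative, we obtain a sufficient family of size at most $(Ck/\varepsilon)^{8d}$.

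Inserting the two sizes into (19) proves (14). □

**Corollary 4.4** *Let $A\ne0$ and $\varepsilon,\delta\in(0,1)$. Iteration (1) has $e_k\le\varepsilon$ with probability at least $1-\delta$ whenever*
$$k\ge C\min\big\{d\ln(2d/\varepsilon),\ \varepsilon^{-2}\ln^2(2/\varepsilon)\big\}+2\log_3(1/\delta).$$
*Moreover, for all $k\ge1$ and $1\le p<\infty$,*
$$e_k^{\rm ran}(A,p)\le\min\left\{\frac{C\ln(2k)}{\sqrt k}+3^{-k/(2p)},\ \ Ck\,3^{-k/(p+8d)}\right\}. \tag{20}$$

Proof. For $k$ as in the first statement, the minimum in (14) is at most $3^{k/2}$, and $3^{-k/2}\le\delta$.

For (20) we use $e_k^{\rm ran}(A,p)\le\varepsilon+\mathbb P(e_k>\varepsilon)^{1/p}$, where the probability vanishes if $\varepsilon\ge1$. For the first bound, take $\varepsilon$ to be a large multiple of $\ln(2k)/\sqrt k$. The probability is then at most $3^{-k/2}$. For the second bound, take $\varepsilon=Ck\,3^{-k/(p+8d)}$ with the constant of (14). The probability is then at most $3^{-kp/(p+8d)}$. □

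### 4.2 Lower Bounds

In view of the local cubic convergence, one might hope for doubly exponential decay in (14) or (20). Matrices of order two already rule this out.

**Proposition 4.5** *Consider iteration (1).*

*(i) For $A=\operatorname{diag}(1,-1)$ we have $\mathbb P(e_k\ge2/3)\ge c\,3^{-k}$ for every $k$.*

*(ii) For the nilpotent Jordan block of order two, $9^ke_k$ converges almost surely to a finite positive limit.*

Proof. (i) Let $t=\bar y_1x_1/(\bar y_2x_2)$, where $x_i,y_i$ are the entries of the starting vectors. By induction, $\rho_j=(t_j-1)/(t_j+1)$ with $t_j=t^{3^j}$. If $\big|\ln|t|\big|\le3^{-k}\ln2$, then $1/2\le|t_j|\le2$ for $j<k$, and
$$\sigma(\rho_j)=\frac{2\min\{1,|t_j|\}}{|t_j+1|}\ge\frac23.$$
The variable $\ln|t|$ has a positive continuous density, which gives the claim.

(ii) Here $\ell(f)$ is proportional to $f(0)+\rho_0f'(0)$, and $\rho_0\ne0$ almost surely. Replacing $f$ by $f/(z-\rho_0)^2$ gives a multiple of $3f(0)+\rho_0f'(0)$. Hence $\rho_j=3^{-j}\rho_0$. Finally, $\sigma(z)/|z|^2\to1$ as $z\to0$. □

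### 4.3 Discussion

Part (i) shows that the base 3 in (14) cannot be increased. Part (ii) shows that a number of steps proportional to $\ln(1/\varepsilon)$ can be needed even for typical starts. For fixed $d\ge2$, the dependence on $\varepsilon$ and $\delta$ in Corollary 4.4 is therefore of optimal order.

Let $s(k,p)$ be the supremum of the randomized error over all matrices of all sizes. For the one-sided iteration $s(k,p)=1$, by Proposition 3.1. For the two-sided iteration,
$$c\,3^{-k/p}\le s(k,p)\le C\,\frac{\ln(2k)}{\sqrt k}+3^{-k/(2p)}. \tag{21}$$
The difference is visible at the first step. In high dimension $\mathbf x^*A\mathbf x/\mathbf x^*\mathbf x$ concentrates near $\operatorname{tr}(A)/n$, so the first one-sided shift is nearly deterministic. Given $\mathbf y$, the first two-sided shift is a ratio of two centered Gaussian variables in every dimension.

## 5 Asymptotic Behavior and Eigenvectors

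Theorem 4.1 implies that, for each matrix, the best shift approaches the spectrum geometrically for almost every start.

**Theorem 5.1** *For every nonzero complex $n\times n$ matrix, iteration (1) satisfies almost surely*
$$\limsup_{k\to\infty}e_k^{1/k}\le3^{-1/(8d)},\qquad\limsup_{k\to\infty}\Big(\min_{j<k}\operatorname{dist}(\rho_j,\Lambda)\Big)^{1/k}\le3^{-1/(8dn)}.$$

Proof. If $3^{-1/(8d)}<\theta<1$, then (14) with $\varepsilon=\theta^k$ is summable in $k$. The first claim follows from the Borel–Cantelli lemma.

For the second claim let $\|A\|=1$. If $\sigma(z)\le1$, then $|z|\le2$, and so
$$\operatorname{dist}(z,\Lambda)^n\le|\det(A-z)|\le3^{n-1}\sigma(z).\qquad□$$

A good shift can be recognized, and turned into an approximate eigenvector, without changing the iteration. Draw one more independent uniform unit vector $\mathbf b$. At step $j$ compute $\mathbf w_j=(A-\rho_j)^{-1}\mathbf b$, and stop as soon as $\|\mathbf w_j\|\ge1/(\varepsilon\|A\|)$. The unit vector $\mathbf u=\mathbf w_j/\|\mathbf w_j\|$ then satisfies
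$$\|A\mathbf u-\rho_j\mathbf u\|\le\varepsilon\|A\|. \tag{22}$$
If $A-\rho_j$ is singular, we stop and return a unit null vector.

**Theorem 5.2** *For every nonzero complex $n\times n$ matrix and $0<\varepsilon<1$, this procedure stops almost surely with a pair satisfying (22). The expected number of steps is at most $Cn\ln(2n/\varepsilon)$.*

Proof. Condition on $\mathbf x$ and $\mathbf y$. Let $\rho_j$ be the best of the first $k$ shifts, and suppose that it is not an eigenvalue. Let $\mathbf z$ be a unit left singular vector of $A-\rho_j$ for $\sigma(\rho_j)$. Then $\|\mathbf w_j\|\ge|\mathbf z^*\mathbf b|/\sigma(\rho_j)$.

Since $\mathbb P(|\mathbf z^*\mathbf b|^2\le t)\le nt$, the conditional probability of not having stopped is at most $ne_k^2/\varepsilon^2$. By (20) with $p=2$, the probability that more than $k$ steps are needed is at most
$$\min\big\{1,\ Cnk^2\varepsilon^{-2}\,3^{-k/(4n+1)}\big\}.$$
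Summing over $k$ gives the result. □

After a unitary reduction to Hessenberg form, a step costs $O(n^2)$ operations. One may replace $\|A\|$ in the stopping rule by its lower bound $\|A\|_F/\sqrt n$. The expected total cost is then $O(n^3\ln(2n/\varepsilon))$ exact operations, for every input.

## 6 Conclusions

On nonnormal matrices, a complex random start does not make the one-sided Rayleigh quotient iteration converge. The probability of failure can be arbitrarily close to one on open sets of matrices of order eight.

With two independent random starts, the best shift of the two-sided iteration has distribution-free bounds on its backward error. They hold for all complex matrices, and one of them is also independent of the size of the matrix.

Several questions remain. We do not know the true order of $s(k,p)$ within the wide range (21). We also do not know whether the factor $n$ in Theorem 5.2 is needed, or whether an attracting cycle as in Theorem 3.2 exists in order three. Finally, our analysis gives no control over which eigenvalue is found, and it does not account for rounding errors.

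## References

[1] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker and M. Shub. A Stable, Polynomial-Time Algorithm for the Eigenpair Problem. *J. Eur. Math. Soc.*, 20:1375–1437, 2018.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

[3] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral Shattering, the Sign Function, and Diagonalization in Nearly Matrix Multiplication Time. *Found. Comput. Math.*, 23:1959–2047, 2023.

[4] J. Banks, J. Garza-Vargas and N. Srivastava. Global Convergence of Hessenberg Shifted QR I: Exact Arithmetic. arXiv:2111.07976.

[5] S. Batterson and J. Smillie. The Dynamics of Rayleigh Quotient Iteration. *SIAM J. Numer. Anal.*, 26:624–636, 1989.

[6] S. Batterson and J. Smillie. Rayleigh Quotient Iteration for Nonsymmetric Matrices. *Math. Comp.*, 55:169–178, 1990.

[7] M. J. Colbrook. Deterministic Regularisation of the Nonsymmetric Eigenproblem. arXiv:2611.28614, 2026.

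[8] G. M. Del Corso. Estimating an Eigenvector by the Power Method with a Random Start. Technical Report CUCS-037-95, Columbia University, 1995.

[9] G. M. Del Corso and G. Manzini. On the Randomized Error of Polynomial Methods for Eigenvector and Eigenvalue Estimates. *J. of Complexity*, 13:419–456, 1997.

[10] A. Edelman and E. Kostlan. How Many Zeros of a Random Polynomial Are Real? *Bull. Amer. Math. Soc.*, 32:1–37, 1995.

[11] T. Grabbel, N. Srkalovic and D. Schleicher. The Ehrlich–Aberth Root Finder Is Not Generally Convergent. arXiv:2611.02143, 2026.

[12] L. Greengard and V. Rokhlin. A Fast Algorithm for Particle Simulations. *J. Comput. Phys.*, 73:325–348, 1987.

[13] J. Kuczyński and H. Woźniakowski. Estimating the Largest Eigenvalue by the Power and Lanczos Algorithms with a Random Start. *SIAM J. Matrix Anal. Appl.*, 13:1094–1122, 1992.

[14] A. M. Ostrowski. On the Convergence of the Rayleigh Quotient Iteration for the Computation of the Characteristic Roots and Vectors, III. *Arch. Rational Mech. Anal.*, 3:325–340, 1959.

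[15] B. N. Parlett. The Rayleigh Quotient Iteration and Some Generalizations for Nonnormal Matrices. *Math. Comp.*, 28:679–693, 1974.

[16] B. N. Parlett and W. Kahan. On the Convergence of a Practical QR Algorithm. In *Information Processing 68*. North-Holland, 1969.

[17] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[18] A. Rantzer. A Dual to Lyapunov's Stability Theorem. *Systems Control Lett.*, 42:161–168, 2001.

[19] B. Reinke, D. Schleicher and M. Stoll. The Weierstrass Root Finder Is Not Generally Convergent. arXiv:2004.04777.

[20] C. A. Reiter. Visualizing the Dynamics of the Rayleigh Quotient Iteration. *Computers & Graphics*, 16:341–344, 1992.
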